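# Folds, windings, and the existence of semismooth implicit functions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equations $F(x,y)=0$ in which $y$ and $F(x,y)$ belong to arbitrary Banach spaces. We assume that $F$ is semismooth at every point near a given zero, that its generalized derivative is bounded, and that the differentials with respect to $y$ are uniformly invertible. We prove that the equation is stably solvable if and only if the mappings $F(x,\cdot)$ have no fold near that zero. It is locally uniquely solvable for all nearby parameters and right-hand sides if and only if they have neither a fold nor a winding point there. In the first case implicit functions exist and are semismooth at the reference point. In the second case the implicit function is Lipschitz and semismooth in a neighborhood. In particular, under these assumptions local injectivity implies existence.

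**Key words.** Semismoothness, implicit function theorems, invariance of domain, metric regularity, generalized derivatives, superposition operators

**AMS subject classifications.** 47J07, 49J52, 49J53, 47H30

## 1 Introduction

This paper asks when the usual hypotheses of the semismooth Newton method guarantee that an implicit function exists.

Our starting point is the theorem of Kruse, cf. [Kru18, Theorem 2 and Corollary 1]. Suppose that $F$ is semismooth at a zero $(\bar x,\bar y)$ and that its generalized differentials with respect to $y$ are uniformly invertible. Then every *given* implicit function through $(\bar x,\bar y)$ that is calm at $\bar x$ is semismooth at $\bar x$. Existence is obtained in [Kru18] from separate hypotheses of monotonicity or approximation type. An existence theorem based on Ulbrich's derivative of superposition operators is listed there as an open topic.

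In finite dimensions much more is known. Clarke's theorem [Cla76] requires invertibility of a convex set of matrices. For semismooth mappings, local invertibility can be characterized by coherent orientation and the topological index, cf. [PSS03, Gow04]. The recent work [GO24] treats the semismoothness of continuous selections of finite-dimensional solution mappings. Orientation and index are not available for general mappings between Banach spaces, and the existence theorems there use other structure. Examples are convex sets of operators with a small measure of non-compactness [Pál97], convex sets of surjections between (super)reflexive spaces [FP87], pseudo-Jacobians with a chain rule condition [JLM17], and nonexpansiveness [Lak26]. These theorems give sufficient conditions and do not require semismoothness.

We give necessary and sufficient conditions in arbitrary Banach spaces. We keep the uniform invertibility assumption of [Kru18] and require that $F$ be semismooth, with a bounded generalized derivative, at every point of a neighborhood. Two elementary mappings show what can still go wrong. The *fold* $t\mapsto|t|$ on $\mathbb R$ destroys existence, and the *winding* $re^{i\theta}\mapsto re^{id\theta}$, $d\ge2$, on $\mathbb C$ destroys uniqueness. We prove that, up to a product with the identity and bi-Lipschitz coordinates, one of these two models occurs arbitrarily close to every point at which $F(x,\cdot)$ is not a local homeomorphism. This has the following consequences under the assumptions just stated.

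- The equation is stably solvable exactly when there is no fold, and stably and uniquely solvable exactly when there is neither a fold nor a winding point (Theorem 2). The implicit function of [Kru18] and its calmness thus become conclusions.
- Invariance of domain holds without any compactness: local injectivity implies existence (Corollary 1).
- A Clarke-type theorem holds in every Banach space, and only convex combinations of *three* differentials have to be tested (Proposition 3 and Corollary 2). It applies to Ulbrich's derivative in the presence of a norm gap (Corollary 3).

To our knowledge the characterization is new already in Hilbert spaces. Semismoothness at the reference point alone is not enough for it, cf. Example 2.

The main step is to show that, at a dense set of singular points, all nearby differentials almost agree on a subspace of codimension at most two. The Fredholm-type structure needed for a Lyapunov–Schmidt reduction is therefore produced by the singularity and does not have to be assumed. Several ingredients are classical: Baire's theorem to make a pointwise estimate uniform, Ekeland's principle [Eke74], and John's path lifting argument [Joh68]. The winding model goes back to Stoïlow, and Church [Chu62] used it to describe smooth light open mappings of finite-dimensional manifolds. The final passage from existence to semismoothness is the argument of [Kru18].

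Section 2 describes the singular points of a single semismooth mapping. Section 3 contains the implicit function theorems and examples. Section 4 concludes.

We use the following notation. All spaces are real, $Y$ and $Z$ are nontrivial Banach spaces, $\mathbb B(y,r)$ is an open ball, and $|\cdot|$ is the Euclidean norm. For a mapping $\varphi$ we denote by $D^+\varphi(y)$ and $D^-\varphi(y)$ the upper and lower limit of $\|\varphi(y')-\varphi(y)\|/\|y'-y\|$ as $y'\to y$. Recall that a mapping on a convex set with $D^+\varphi\le M$ everywhere is $M$-Lipschitz. We call $\varphi$ *open at $y$* iff it maps neighborhoods of $y$ to neighborhoods of $\varphi(y)$. It is a *local homeomorphism at $y$* iff it maps some open neighborhood of $y$ homeomorphically onto an open set.

## 2 Singular points of semismooth mappings

### 2.1 Folds and windings

We use the generalized semismoothness of [Kru18, Definition 3].

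**Definition 1** (Semismoothness). Let $f$ map a subset $U$ of a normed space to a normed space, and let $\partial f$ assign to each $y\in U$ a nonempty set of bounded linear operators. We say that $f$ is *semismooth at $\bar y\in U$* with respect to $\partial f$ iff
$$\sup_{B\in\partial f(y)}\|f(y)-f(\bar y)-B(y-\bar y)\|=o(\|y-\bar y\|)\qquad\text{for } y\to\bar y .$$
It is semismooth *of order $\alpha>0$* iff the left-hand side is $O(\|y-\bar y\|^{1+\alpha})$.

**Standing assumption.** *In Section 2 the set $U\subset Y$ is open and $f:U\to Z$ is semismooth at every point of $U$. There is $\kappa\ge1$ such that every $B\in\partial f(U):=\bigcup_{y\in U}\partial f(y)$ is invertible with $\|B\|\le\kappa$ and $\|B^{-1}\|\le\kappa$.*

It follows that $D^+f\le\kappa$ and $D^-f\ge1/\kappa$ on $U$.

**Definition 2** (Fold point, winding point). A *chart at a point* is a bi-Lipschitz homeomorphism from an open neighborhood of this point onto an open subset of a Banach space that maps the point to $0$. Suppose that there are charts $\Phi$ at $y$ and $\Psi$ at $f(y)$ and a Banach space $Y_0$ such that $\Psi\circ f=\mathfrak m\circ\Phi$ near $y$.

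(a) We call $y$ a *fold point* iff $\mathfrak m(u,t)=(u,|t|)$ on $Y_0\times\mathbb R$.

(b) We call $y$ a *winding point* iff $\mathfrak m=\mathfrak m_d$ for an integer $d\ge2$, where $\mathfrak m_d(u,re^{i\theta}):=(u,re^{id\theta})$ on $Y_0\times\mathbb C$.

At a fold point $f$ is not open. It is not injective in any neighborhood of a fold point or a winding point.

**Definition 3** (Singular sets). Let $\Sigma_1$ be the closure in $U$ of the set of points at which $f$ is not open. Let $\Sigma_2$ be the set of points at which $f$ is not a local homeomorphism.

Both sets are closed in $U$, and $\Sigma_1\subset\Sigma_2$. The next quantity measures how much the differentials vary when $j$ directions are disregarded.

**Definition 4.** For $j\in\{0,1,2\}$ and $y\in U$ let $\omega_j(y)$ be the infimum of all $\eta>0$ for which there are a neighborhood $N$ of $y$ and a closed subspace $Y_0\subset Y$ of codimension at most $j$ with
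$$\|(B-B')h\|\le\eta\|h\|\qquad\text{for all } B,B'\in\partial f(N),\ h\in Y_0. \tag{1}$$

**Remark.** 1) The sets $\{\omega_j<\eta\}$ are open.

2) If $Y_0$ is closed and has codimension at most two, then there is a projection $Q$ with kernel $Y_0$ and $\|Q\|\le3$. To see this, lift an Auerbach basis of $Y/Y_0$ to vectors of norm at most $3/2$. We always write $P:=I-Q$, so $\|P\|\le4$.

### 2.2 Auxiliary results

**Lemma 1.** *If $[y_1,y_2]\subset U$, then $f(y_2)-f(y_1)$ belongs to the closed convex hull of $\{B(y_2-y_1):B\in\partial f([y_1,y_2])\}$.*

*Proof.* Let $v:=y_2-y_1$ and $z^*\in Z^*$. By semismoothness, the upper right Dini derivative of the continuous function $\tau\mapsto z^*(f(y_1+\tau v))$ is bounded on $[0,1)$ by $\sup\{z^*(Bv):B\in\partial f([y_1,y_2])\}$. The same bound then holds for $z^*(f(y_2)-f(y_1))$. The separation theorem yields the claim. □

The next two lemmas concern general mappings between Banach spaces. Part (b) of the first one is due to John [Joh68], and part (a) is a standard use of Ekeland's principle.

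**Lemma 2.** *Let $\varphi$ be continuous on $\mathbb B(y_0,r)$ with $D^-\varphi\ge m>0$, and let $G:=\mathbb B(\varphi(y_0),mr)$.*

*(a) If $\varphi$ is open at every point, then $G\subset\varphi(\mathbb B(y_0,r))$.*

*(b) If $\varphi$ is a local homeomorphism at every point, then it has a $(1/m)$-Lipschitz right inverse $s:G\to\mathbb B(y_0,r)$ with $s(\varphi(y_0))=y_0$.*

*Proof.* (a) Let $z\in G$ and choose $\mu\in(0,m)$ and $r'<r$ with $\|\varphi(y_0)-z\|<\mu r'$. Ekeland's principle on the closed ball of radius $r'$ around $y_0$ gives $\hat y$ with $\|\hat y-y_0\|<r'$ and
$$\|\varphi(\hat y)-z\|\le\|\varphi(y)-z\|+\mu\|y-\hat y\|$$
for all $y$ in that ball. Suppose that $\varphi(\hat y)\ne z$. By openness there are $y_n\to\hat y$, $y_n\neq\hat y$, with $\varphi(y_n)\in[\varphi(\hat y),z]$. Then $\|\varphi(y_n)-\varphi(\hat y)\|\le\mu\|y_n-\hat y\|$, which contradicts $D^-\varphi(\hat y)\ge m$.

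(b) Let $z\in G$. Any continuous partial lift of $\tau\mapsto\varphi(y_0)+\tau(z-\varphi(y_0))$ starting at $y_0$ is Lipschitz with constant $\|z-\varphi(y_0)\|/m<r$. It therefore has a limit in $\mathbb B(y_0,r)$ and can be continued. Hence a lift on $[0,1]$ exists, and it is unique by local injectivity. Let $s(z)$ be its endpoint. Cover the lift by finitely many open sets on which $\varphi$ is a homeomorphism. The corresponding local inverses also lift all nearby segments, so $s$ is continuous. It follows that $D^+s\le1/m$. □

**Lemma 3.** *Let $\varphi$ be $M$-Lipschitz on $V:=\mathbb B(k_0,r)$ with $D^-\varphi\ge m>0$. Let $K\ni k_0$ be closed in $V$ and suppose that*
$$\|\varphi(y)-\varphi(k)\|\ge m\|y-k\|\qquad\text{for all } y\in V,\ k\in K .$$
*Set $D:=\mathbb B(\varphi(k_0),mr/2)$ and $D^\circ:=D\setminus\varphi(K)$. Then $D^\circ$ is open, and the following holds.*

*(a) If $\varphi$ is open at every point of $V\setminus K$, then $\varphi(V)\cap D^\circ$ is open and closed in $D^\circ$.*

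*(b) If $\varphi$ is a local homeomorphism at every point of $V\setminus K$, then $\varphi:\varphi^{-1}(D^\circ)\to D^\circ$ is a covering map, with empty fibers allowed.*

*Proof.* We have $\varphi^{-1}(D)\subset\mathbb B(k_0,r/2)$. If $k_n\in K$ and $\varphi(k_n)\to z\in D$, then $(k_n)$ is a Cauchy sequence with limit in $K$. Hence $D^\circ$ is open.

Let $\mathbb B(z,2\tau)\subset D^\circ$. Set $\varrho:=\min\{\tau/M,r/2\}$ and $G:=\mathbb B(z,\min\{\tau,m\varrho/2\})$. Every $y\in\varphi^{-1}(G)$ satisfies $\mathbb B(y,\varrho)\subset V\setminus K$ and $G\subset\mathbb B(\varphi(y),m\varrho)$.

In case (a), Lemma 2(a) shows that $G\subset\varphi(V)$ as soon as $G$ meets $\varphi(V)$. In case (b), Lemma 2(b) shows that every $y\in\varphi^{-1}(G)$ lies in the image of a continuous right inverse defined on $G$. These images are open, and any two are equal or disjoint since $G$ is connected. Thus $G$ is evenly covered. □

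Semismoothness is uniform on a portion of any closed set.

**Lemma 4.** *Let $\Sigma$ be closed in $U$, let $O\subset U$ be open with $O\cap\Sigma\ne\emptyset$, and let $0<\varepsilon\le1/(2\kappa)$. Then there is an open ball $V\subset O$, centered at a point of $K:=\Sigma\cap V$, such that for all $y\in V$, $B\in\partial f(y)$ and $k,k'\in K$*
$$\|f(y)-f(k)\|\ge\tfrac1{2\kappa}\|y-k\|, \tag{2}$$
$$\|f(k')-f(k)-B(k'-k)\|\le\varepsilon\big(\|y-k\|+\|y-k'\|\big). \tag{3}$$

*Proof.* Let $K_n$ be the set of all $k\in\Sigma\cap O$ such that
$$\|f(y)-f(k)-B(y-k)\|\le\varepsilon\|y-k\|$$
for all $y\in U\cap\mathbb B(k,1/n)$ and $B\in\partial f(y)$. Since $f$ is continuous, $K_n$ is closed in the Baire space $\Sigma\cap O$. By semismoothness these sets cover $\Sigma\cap O$. Hence, for some $n$, there is a ball $V\subset O$ of radius less than $1/(2n)$, centered in $\Sigma$, with $\Sigma\cap V\subset K_n$. The displayed inequality implies (2). Using it for $k$ and $k'$ gives (3). □

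### 2.3 Reduction to codimension two

The following result is the core of the paper. If the differentials vary in too many directions, then the singular set is so thin that paths and discs can be moved off it. In that case there is no singularity.

**Proposition 1.** *Let $j\in\{1,2\}$ and $\eta>0$. Every open set $O\subset U$ that meets $\Sigma_j$ contains a point $k\in\Sigma_j$ with $\omega_j(k)\le\eta$.*

*Proof.* Let $\varepsilon\in(0,1/(2\kappa)]$. We will impose finitely many smallness conditions on $\varepsilon$, each depending only on $\kappa$ and $\eta$. Lemma 4 with $\Sigma=\Sigma_j$ provides $V=\mathbb B(k_0,r)$ and $K$. If $j=1$, we pass to a smaller ball so that $f$ is not open at its center $k_0$. From now on $f$ is restricted to $V$. Lemma 3 applies with $M=\kappa$ and $m=1/(2\kappa)$, and we use its sets $D$ and $D^\circ$.

**Step 1): Choice of the point and of the scale.** Call $a\in D$ *exceptional* if it has no preimage (for $j=1$), respectively, if it does not have exactly one preimage (for $j=2$).

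We claim that every ball $G\subset D$ around $f(k_0)$ contains an exceptional point. Suppose not. If $j=1$, then $G\subset f(V)$, and (2) shows that $f$ is open at $k_0$. If $j=2$, then $f:f^{-1}(G)\to G$ is bijective. Its inverse is continuous at the points of $f(K)$ by (2), and at the other points because $f$ is a local homeomorphism off $K$. Both conclusions contradict the choice of $k_0$.

By (2), no point of $f(K)$ is exceptional. An exceptional point $a$ therefore lies in $D^\circ$, and $\rho:=\operatorname{dist}(a,f(K))>0$. Choose $k_1\in K$ with $\|f(k_1)-a\|\le2\rho$. If $a$ is close enough to $f(k_0)$, then (2) gives $\mathbb B(k_1,7\kappa^2\rho)\subset V$ and $\mathbb B(f(k_1),7\kappa^2\rho)\subset D$.

We replace $f$ by $y\mapsto(f(k_1+\rho y)-f(k_1))/\rho$, which preserves the differentials and the estimates (2) and (3). We may thus assume
$$k_1=0,\qquad f(0)=0,\qquad \operatorname{dist}(a,f(K))=1,\qquad\|a\|\le2,$$
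and that $V$ and $D$ contain the balls of radius $7\kappa^2$ around the respective origins. Suppose that $\omega_j(0)>\eta$. We will show that $a$ is not exceptional, and this contradiction proves the proposition.

**Step 2): Functionals that almost vanish on the singular set.** Since $\omega_j(0)>\eta$, we can choose successively, for $i=0,\dots,j$, operators $B_i,B_i'\in\partial f(\mathbb B(0,1))$, unit vectors $e_i\in Y$ and unit functionals $z_i^*\in Z^*$ such that $\ell_i:=z_i^*\circ(B_i-B_i')$ satisfies
$$\ell_i(e_i)>\eta\qquad\text{and}\qquad e_i\in\bigcap_{l<i}\ker\ell_l .$$
Let $\Lambda:=(\ell_0,\dots,\ell_j):Y\to\mathbb R^{j+1}$. The matrix $(\ell_i(e_l))$ is triangular, its entries are bounded by $2\kappa$, and its diagonal entries exceed $\eta$. Hence $\Lambda$ has a linear right inverse $J$ whose norm is bounded in terms of $\kappa$ and $\eta$. Fix $B_*\in\partial f(0)$ and set $\Lambda':=\Lambda B_*^{-1}$ and $J':=B_*J$.

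For $k\in K$ and $B\in\partial f(\mathbb B(0,1))$, (3) yields $\|f(k)-Bk\|\le\varepsilon(2+\|k\|)$. Consequently,
$$|\ell_i(k)|\le2\varepsilon(2+\|k\|)\qquad\text{and}\qquad\|B_*^{-1}f(k)-k\|\le\kappa\varepsilon(2+\|k\|).$$
Moreover, $\|k\|\le2\kappa\|f(k)\|$ by (2). There is thus a constant $c\ge1$, depending only on $\kappa$ and $\eta$, which bounds the norms of $\Lambda,\Lambda',J,J'$ and satisfies
$$|\Lambda k|\le c\varepsilon(1+\|k\|)\quad\text{for }k\in K,\qquad|\Lambda'z|\le c\varepsilon(1+\|z\|)\quad\text{for }z\in f(K). \tag{4}$$

**Step 3): Paths around the singular set.** Let $T$ be $K$ or $f(K)$, and let $\delta\in(0,1]$ satisfy $28\kappa c^2\varepsilon<\delta$. Let $p,q$ have norm at most $4\kappa$ and distance at least $\delta$ from $T$. We claim that they are joined by a path of length at most $9\kappa$ whose points have norm at most $5\kappa$ and distance at least $\delta/(4c^2)$ from $T$.

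We argue for $T=K$; for $T=f(K)$ use $\Lambda'$ and $J'$. As $j+1\ge2$, there is a unit vector $\nu$ orthogonal to $\Lambda(q-p)$ with $\nu\cdot\Lambda p\ge0$. Put $h:=\delta J\nu/(2c)$, so that $\|h\|\le\delta/2$, and consider the polygon with vertices $p,\ p+h,\ q+h,\ q$. Its first and last segment have distance at least $\delta/2$ from $K$. Every point $b$ of the middle segment satisfies $|\Lambda b|\ge\delta/(2c)$. If $\|b-k\|<\delta/(4c^2)$ for some $k\in K$, then $\|k\|\le6\kappa$, and (4) gives
$$|\Lambda b|\le\frac{\delta}{4c}+7\kappa c\varepsilon<\frac\delta{2c},$$
which is impossible. This proves the claim.

**Step 4): The point $a$ has a preimage.** Let $y:=J\nu/c$ for a unit vector $\nu$. Then $\|y\|\le1$ and $|\Lambda y|=1/c$. For small $\varepsilon$, (4) implies $\operatorname{dist}(y,K)\ge1/(2c^2)$. By (2) we obtain $\operatorname{dist}(f(y),f(K))\ge1/(4\kappa c^2)$, and $\|f(y)\|\le\kappa$. For small $\varepsilon$, Step 3) joins $f(y)$ to $a$ within $D^\circ$. Lemma 3(a) yields $a\in f(V)$. This settles the case $j=1$.

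**Step 5): If $j=2$, the preimage is unique.** Let $f(y_1)=f(y_2)=a$. Then $\|y_i\|\le4\kappa$ by (2), and $\operatorname{dist}(y_i,K)\ge1/\kappa$ by Lipschitz continuity. Let $\gamma:[0,1]\to V$ be the path from $y_1$ to $y_2$ given by Step 3) with $\delta=1/\kappa$, parametrized with constant speed. The loop $\lambda:=f\circ\gamma$ is $9\kappa^2$-Lipschitz and bounded by $5\kappa^2$. By (2), its distance from $f(K)$ is at least $2\sigma$, where $\sigma:=1/(16\kappa^2c^2)$.

Define $H(s,\tau):=s\lambda(\tau)$ on $[0,1]^2$. Let $\xi\in\mathbb R^3$ with $|\xi|\le\sigma/c$, so that $\|J'\xi\|\le\sigma$. Then $H+J'\xi$ is bounded by $6\kappa^2$. If its image meets $f(K)$, then (4) implies
$$\operatorname{dist}\big(-\xi,\ \Lambda'H([0,1]^2)\big)\le7\kappa^2c\,\varepsilon .$$
The Lipschitz constant of $\Lambda'H$ is bounded in terms of $\kappa$ and $\eta$. Its image can therefore be covered by $O(\varepsilon^{-2})$ balls of radius $\varepsilon$. Hence the vectors $\xi$ that satisfy the last inequality form a set of volume $O(\varepsilon)$ in $\mathbb R^3$, with a constant that depends only on $\kappa$ and $\eta$.

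For small $\varepsilon$ we can thus choose $\xi$ with $|\xi|\le\sigma/c$ such that $H+J'\xi$ takes its values in $D^\circ$. Within $D^\circ$, the loop $\lambda$ is freely homotopic to $\lambda+J'\xi$ by translation, and $H+J'\xi$ contracts the latter loop. So $\lambda$ is null-homotopic in $D^\circ$. By Lemma 3(b) its lift $\gamma$ is closed, that is, $y_1=y_2$. □

### 2.4 Normal forms

We now identify the singularity at points where $\omega_j$ is small but $\omega_{j-1}$ is not.

**Proposition 2.** *Let $j\in\{1,2\}$, $\theta\in(0,1]$ and $\eta:=\theta/(1000\kappa^2)$. Let $O\subset U$ be an open set that meets $\Sigma_2$, and suppose that*
$$\omega_{j-1}\ge\theta\quad\text{and}\quad\omega_j<\eta\qquad\text{on } O\cap\Sigma_2 .$$
*Then $O$ contains a fold point if $j=1$ and a winding point if $j=2$.*

*Proof.* Apply Lemma 4 with $\Sigma=\Sigma_2$ and $\varepsilon=\eta$. After translations, the center of $V$ is $0$ and $f(0)=0$. After shrinking $V$, (1) holds with $N=V$ and a closed subspace $Y_0$ of codimension at most $j$. The codimension equals $j$, because $\omega_{j-1}(0)>\eta$. We show that $0$ is a point of the asserted type.

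**Step 1): The singular set is almost parallel to $Y_0$.** Let $\delta:=1/(108\kappa^2)$. We claim that
$$\operatorname{dist}(k'-k,Y_0)\le\delta\|k'-k\|\qquad\text{for all }k,k'\in K. \tag{5}$$
Suppose that this fails for $v:=k'-k$, and let $B,B'\in\partial f(V\cap\mathbb B(k,\|v\|))$. By (3) we have $\|(B-B')v\|\le6\eta\|v\|$. Every $h=h_0+\tau v$ with $h_0\in Y_0$ satisfies $\|\tau v\|\le\|h\|/\delta$ and $\|h_0\|\le2\|h\|/\delta$. Hence $\|(B-B')h\|\le(8\eta/\delta)\|h\|$ on the subspace $Y_0+\mathbb Rv$, which has codimension $j-1$. This gives $\omega_{j-1}(k)\le8\eta/\delta<\theta$, a contradiction.

**Step 2): Straightening.** Take the projections $P,Q$ associated with $Y_0$, fix $B_*\in\partial f(0)$, and put $\tilde f:=B_*^{-1}f$. For $y,y'\in V$ and $v:=y'-y$, Lemma 1 and (1) yield
$$\|\tilde f(y')-\tilde f(y)-v\|\le\kappa\eta\|Pv\|+2\kappa^2\|Qv\|. \tag{6}$$
Define $\Phi(y):=(P\tilde f(y),Qy)$. For $u\in Y_0$ and $t\in QY$ we have $\Phi(u+t)=(u+R(u,t),t)$. By (6), $R$ is Lipschitz, with constant $4\kappa\eta<1/2$ in the variable $u$. By the contraction principle, $\Phi$ restricts to a chart at $0$. We identify $QY$ with $\mathbb R^j$. In the charts $\Phi$ and $(P,Q)B_*^{-1}$, the mapping $f$ reads $(u,t)\mapsto(u,\phi(u,t))$ with a Lipschitz function $\phi$.

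For $k,k'\in K$ and $v:=k'-k$, (5) gives $\|Qv\|\le3\delta\|v\|$. Together with (6) this implies
$$\|P\tilde f(k')-P\tilde f(k)\|\ge\big(1-3\delta-16\kappa\eta-24\kappa^2\delta\big)\|v\|\ge\tfrac12\|v\| .$$
Thus $\Phi(K)$ is the graph of a Lipschitz function on a subset of $Y_0$. Extend it componentwise to a Lipschitz function $\beta:Y_0\to\mathbb R^j$, and note that $\beta(0)=0$. We now subtract $\beta(u)$ from the second coordinate in the domain and $\phi(u,\beta(u))$ from the second coordinate in the range. In the resulting charts $f$ becomes
$$f_*(u,t)=(u,\psi(u,t)),\qquad\psi(u,0)=0 .$$

We use the norm $\max\{\|u\|,|t|\}$ and restrict $f_*$ to a small ball $V_*=\mathbb B(0,r)$. Let $K_*$ be the set of points of $V_*$ at which $f_*$ is not a local homeomorphism. It contains $0$ and lies in the *axis* $Y_0\times\{0\}$. Since the charts are bi-Lipschitz, (2) and the bounds on $D^\pm f$ show that $f_*$ and $K_*$ satisfy the assumptions of Lemma 3 with some constants $m\le1\le M$.

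**Step 3): The case $j=1$.** For fixed $u$, the function $\psi(u,\cdot)$ is locally injective on $(0,r)$ and on $(-r,0)$. It is therefore strictly monotone on $[0,r)$ and on $(-r,0]$. As $D^-f_*\ge m$, its inverse on each of these intervals is $(1/m)$-Lipschitz. Hence $\chi(u,t):=\operatorname{sign}(t)\,|\psi(u,t)|$ is Lipschitz and satisfies
$$\chi(u,t')-\chi(u,t)\ge m(t'-t)\qquad\text{for } t'\ge t .$$
By the intermediate value theorem, $(u,t)\mapsto(u,\chi(u,t))$ restricts to a chart at $0$.

On each of the two connected sets $V_*\cap\{\pm t>0\}$ the function $\psi$ has no zero, so it has a constant sign. If the two signs were different, then $\psi=\chi$ or $\psi=-\chi$, and $f_*$ would be a local homeomorphism at $0$. Thus $\psi=|\chi|$ or $\psi=-|\chi|$, and $0$ is a fold point.

**Step 4): The case $j=2$.** Identify $\mathbb R^2$ with $\mathbb C$. As $f_*$ fixes the axis, the sets from Lemma 3 are $D=\mathbb B(0,mr/2)$ and $D^\circ=D\setminus K_*$. Choose an open ball $V'\subset V_*$ around $0$ with $f_*(V')\subset D$. Then $f_*(V'\setminus K_*)\subset D^\circ$. Both $D^\circ$ and $V'\setminus K_*$ are connected, because the complement of the axis is connected and dense in each of them.

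Let $\Omega$ be the component of $f_*^{-1}(D^\circ)$ that contains $V'\setminus K_*$. By Lemma 3(b), $f_*:\Omega\to D^\circ$ is a connected covering. The preimage of a point $(u,s)\in D^\circ$ is a closed discrete subset of the compact set $\{u\}\times\{|t|\le r/2\}$. The number $d$ of sheets is therefore finite. We claim that there is a homeomorphism
$$h:\Omega\to D^\circ\qquad\text{with}\qquad\mathfrak m_d\circ h=f_*, \tag{7}$$
where $\mathfrak m_1$ is the identity.

If $K_*$ contains all axis points of $D$, then $D^\circ$ is the product of a ball and a punctured disc. Its fundamental group is $\mathbb Z$, and (7) follows from the classification of coverings.

Otherwise $D^\circ$ contains an axis point $(u_0,0)$. Every loop in $D^\circ$ is homotopic to a polygonal loop, and a small translation in the $t$-variable moves this loop off the axis. It can then be deformed, avoiding the axis, into the disc $D\cap\{u=u_0\}\subset D^\circ$, where it is contractible. So $D^\circ$ is simply connected, and (7) holds with $d=1$.

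Extend $h$ by the identity on $D\cap K_*$. This gives a bijection from $\Omega\cup(D\cap K_*)\supset V'$ onto $D$ that still satisfies $\mathfrak m_d\circ h=f_*$. Since $\mathfrak m_d$ preserves distances to axis points, every $k\in D\cap K_*$ and every $p$ in the domain of $h$ satisfy
$$m\|p-k\|\le\|f_*(p)-k\|=\|h(p)-k\|\le M\|p-k\| .$$
Near every point of $D^\circ$, the mapping $\mathfrak m_d$ multiplies distances by a factor between $1$ and $d$. It follows that $D^+h\le M$ on $V'$ and $D^+h^{-1}\le d/m$ on $D$. Hence $h$ is Lipschitz on $V'$ and $h^{-1}$ is Lipschitz on $D$. In particular, $h(V')$ is open and $h|_{V'}$ is a chart. Finally, $0\in K_*$ excludes $d=1$. Thus $0$ is a winding point. □

### 2.5 The structure of the singular sets

**Theorem 1** (Folds and windings). *Under the Standing Assumption the following holds.*

*(a) $\Sigma_1$ is the closure in $U$ of the set of fold points.*

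*(b) $\Sigma_2$ is the closure in $U$ of the set of fold points and winding points.*

*Proof.* Fold points belong to $\Sigma_1$ and winding points to $\Sigma_2$, so only density has to be shown. If $\omega_0(y)<1/\kappa$ and $B_*\in\partial f(y)$, then $B_*^{-1}f-I$ is a contraction near $y$ by Lemma 1, whence $y\notin\Sigma_2$. Therefore $\omega_0\ge1/\kappa$ on $\Sigma_2$. Set $\eta_1:=1/(1000\kappa^3)$ and $\eta_2:=\eta_1/(1000\kappa^2)$. Let $O\subset U$ be an open set that meets $\Sigma_2$.

If $O\cap\{\omega_1<\eta_1\}$ meets $\Sigma_2$, then this open set contains a fold point, by Proposition 2 with $j=1$ and $\theta=1/\kappa$. By Proposition 1 this case occurs whenever $O$ meets $\Sigma_1$. This proves (a).

In the remaining case $\omega_1\ge\eta_1$ on $O\cap\Sigma_2$. By Proposition 1, the open set $O\cap\{\omega_2<\eta_2\}$ meets $\Sigma_2$. It contains a winding point, by Proposition 2 with $j=2$ and $\theta=\eta_1$. This proves (b). □

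**Corollary 1** (Invariance of domain). *Under the Standing Assumption, if $f$ is locally injective, then it is a local homeomorphism at every point. In particular, $f(U)$ is open.*

*Proof.* There is no fold point and no winding point, so $\Sigma_2=\emptyset$. □

The singularities can also be excluded by inspecting the generalized derivative.

**Proposition 3.** *Let $j\in\{1,2\}$ and $\mu,\eta>0$. Suppose that $\|Mh\|\ge\mu\|h\|$ for all $h\in Y$ whenever $M$ is a convex combination of $j+1$ elements of $\partial f(U)$ whose differences have norm at most $\eta$ on a common closed subspace of codimension at most $j$. Then $\Sigma_j=\emptyset$.*

*Proof.* We may decrease $\eta$ so that $10\kappa\eta\le1$ and $324\kappa^6\eta<\mu$. Suppose that $\Sigma_j\ne\emptyset$. By Proposition 1, (1) holds for an open ball $N$ that meets $\Sigma_j$ and a closed subspace $Y_0$ of codimension at most $j$. By Corollary 1, $f$ is not injective on $N$. Lemma 1 therefore gives a unit vector $v$ and a finite convex combination $M$ of elements of $\partial f(N)$ with $\|Mv\|\le\eta$.

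Fix $B_*\in\partial f(N)$ and put $T:=B_*^{-1}M$, $u:=Pv$ and $t:=Qv$. By Carathéodory's theorem in $QY$, there is a convex combination $M'$ of $j+1$ elements of $\partial f(N)$ such that $T':=B_*^{-1}M'$ satisfies $QT't=QTt$. Both $T$ and $T'$ have norm at most $\kappa^2$ and differ from the identity on $Y_0$ by at most $\kappa\eta$. Hence
$$\|u+Tt\|\le\|Tv\|+\|Tu-u\|\le5\kappa\eta\le\tfrac12 .$$
This implies $\|QT't\|\le15\kappa\eta$. It also implies $1\le\|u\|+\|t\|\le\frac12+2\kappa^2\|t\|$, so $\|t\|\ge1/(4\kappa^2)$.

Let $u':=-PT't$ and $v':=u'+t$. Then $\|u'\|\le12\kappa^2$ and $\|v'\|\ge\|t\|/3\ge1/(12\kappa^2)$. From $T'v'=(T'u'-u')+QT't$ we obtain
$$\|M'v'\|\le\kappa\,(12\kappa^3\eta+15\kappa\eta)\le27\kappa^4\eta\le324\kappa^6\eta\,\|v'\|<\mu\|v'\|,$$
contrary to the assumption. □

**Remark.** Let $Y=Z=\mathbb R^n$ and $\det B>0$ on $\partial f(U)$. The determinant is affine along rank-one segments, so a compactness argument shows that the assumption holds for $j=1$. In this sense Proposition 3 extends the classical fact that coherent orientation implies openness.

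## 3 Existence and semismoothness of implicit functions

**Standing assumption.** *In Section 3, $X$ is a normed space and $W:=X\times Y$ carries the norm $\|x\|+\|y\|$. The sets $N_X$ and $N_Y$ are open balls around $\bar x$ and $\bar y$. The mapping $F:N_W:=N_X\times N_Y\to Z$ is semismooth at every point of $N_W$ with respect to $\partial F$, and it vanishes at $\bar w:=(\bar x,\bar y)$. All elements of $\partial F(N_W)$ have norm at most $L$.*

In particular, $F$ is $L$-Lipschitz. We write differentials as $(A,B)$ with $A\in\mathcal L(X,Z)$ and $B\in\mathcal L(Y,Z)$, and we denote by $\pi_Y\partial F(w)$ the set of all second components.

### 3.1 Necessary and sufficient conditions

Let $S(x,z):=\{y\in N_Y:F(x,y)=z\}$, with the convention $\operatorname{dist}(y,\emptyset)=\infty$. An *implicit function* is a mapping $g$ with $g(x)\in S(x,0)$. As in [Kru18], we equip it with
$$\partial g(x):=\{-B^{-1}A:(A,B)\in\partial F(x,g(x))\}.$$
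We call $g$ *calm at $\bar x$* iff $\|g(x)-g(\bar x)\|=O(\|x-\bar x\|)$. The following theorem is our main result.

**Theorem 2** (Semismooth implicit function theorem). *In addition to the Standing Assumption, let every $B\in\pi_Y\partial F(w)$, $w\in N_W$, be invertible with $\|B^{-1}\|\le C$.*

*(a) The following statements are equivalent.*

- *(a1) For all $(x,y)$ near $\bar w$, the point $y$ is not a fold point of $F(x,\cdot)$.*
- *(a2) The equation is stably solvable, that is, there is $c>0$ such that for all $(x,y,z)$ near $(\bar x,\bar y,0)$*
$$\operatorname{dist}(y,S(x,z))\le c\,\|F(x,y)-z\| .$$

*In this case one can take $c=C$. Moreover, there are neighborhoods $\tilde N_X$ of $\bar x$ and $\tilde N_Y$ of $\bar y$ such that an implicit function $g:\tilde N_X\to\tilde N_Y$ exists. Every such function satisfies $g(\bar x)=\bar y$ and is calm and semismooth at $\bar x$ with respect to $\partial g$. It is semismooth of order $\alpha$ at $\bar x$ if $F$ is semismooth of order $\alpha$ at $\bar w$.*

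*(b) The following statements are equivalent.*

- *(b1) For all $(x,y)$ near $\bar w$, the point $y$ is neither a fold point nor a winding point of $F(x,\cdot)$.*
- *(b2) For all $(x,y)$ near $\bar w$, the mapping $F(x,\cdot)$ is injective on some neighborhood of $y$.*
- *(b3) There is a neighborhood $\tilde N_Y$ of $\bar y$ such that $S(x,z)\cap\tilde N_Y$ is a singleton for all $(x,z)$ near $(\bar x,0)$.*

*In this case the locally unique implicit function $g$ is Lipschitz near $\bar x$ with constant $CL$. It is semismooth with respect to $\partial g$ at every $x$ near $\bar x$, and of order $\alpha$ if $F$ is semismooth of order $\alpha$ at $(x,g(x))$.*

*Proof.* Each $F(x,\cdot)$ satisfies the Standing Assumption of Section 2 with the generalized derivative $\pi_Y\partial F(x,\cdot)$, and $D^-F(x,\cdot)\ge1/C$. Note that $CL\ge1$. If $w=(x,y)$ and $w'=(x',y')$ are zeros of $F$ and $(A,B)\in\partial F(w')$, then
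$$\|y'-y+B^{-1}A(x'-x)\|\le C\,\|F(w')-F(w)-(A,B)(w'-w)\| . \tag{8}$$
As in [Kru18, Corollary 1], this shows that an implicit function that is calm at $x$ inherits the semismoothness of $F$ at $(x,g(x))$, including its order.

**Step 1): Proof of (a).** If (a2) holds, then $F(x,\cdot)$ is open at $y$ for all $(x,y)$ near $\bar w$. This implies (a1).

Conversely, assume (a1). Shrink $N_X$ and $N_Y=\mathbb B(\bar y,r)$ so that there is no fold point in $N_W$. By Theorem 1(a), every $F(x,\cdot)$ is open at every point of $N_Y$. Let $\|y-\bar y\|<r/2$ and $C\|F(x,y)-z\|<\varrho<r/2$. Lemma 2(a) on $\mathbb B(y,\varrho)$ gives $\operatorname{dist}(y,S(x,z))<\varrho$. This proves (a2) with $c=C$. In particular,
$$\operatorname{dist}(\bar y,S(x,0))\le CL\|x-\bar x\|\qquad\text{for } x\text{ near }\bar x. \tag{9}$$

Choose $\tilde N_X$ and $\tilde N_Y$ so small that the semismoothness remainder of $F$ at $\bar w$ is at most $\|w-\bar w\|/(2C)$ on their product. By (9), an implicit function $g:\tilde N_X\to\tilde N_Y$ exists after $\tilde N_X$ has been shrunk further. For every such $g$, (8) yields
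$$\|g(x)-\bar y\|\le CL\|x-\bar x\|+\tfrac12\big(\|x-\bar x\|+\|g(x)-\bar y\|\big).$$
Thus $\|g(x)-\bar y\|\le(2CL+1)\|x-\bar x\|$. So $g(\bar x)=\bar y$ and $g$ is calm at $\bar x$, and its semismoothness follows from (8).

**Step 2): Proof of (b).** The continuity of $F$ shows that (b3) implies (b2), and (b2) clearly implies (b1).

Assume (b1). Shrink $N_X$ and $N_Y=\mathbb B(\bar y,r)$ so that there is no fold point and no winding point in $N_W$. By Theorem 1(b), every $F(x,\cdot)$ is a local homeomorphism on $N_Y$. Lemma 2(b) provides a $C$-Lipschitz right inverse $s_x$ on $\mathbb B(F(x,\bar y),r/C)$ with $s_x(F(x,\bar y))=\bar y$.

Let $\tilde N_Y:=\mathbb B(\bar y,r/(CL))$. Then $F(x,\cdot)$ maps $\tilde N_Y$ into the domain of $s_x$. The set of all $y\in\tilde N_Y$ with $s_x(F(x,y))=y$ contains $\bar y$, is closed in $\tilde N_Y$, and is open by local injectivity. It is therefore all of $\tilde N_Y$, and
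$$\|y-y'\|\le C\|F(x,y)-F(x,y')\|\qquad\text{for all } y,y'\in\tilde N_Y. \tag{10}$$
If $\|z\|+L\|x-\bar x\|<r/(C^2L)$, then $s_x(z)$ is defined and belongs to $\tilde N_Y$. Together with (10) this proves (b3). For $g(x):=s_x(0)$, (10) gives
$$\|g(x)-g(x')\|\le C\|F(x',g(x'))-F(x,g(x'))\|\le CL\|x-x'\| .$$
The semismoothness of $g$ follows from (8). □

**Remark.** 1) Condition (a1) holds if the assumption of Proposition 3 is satisfied with $j=1$ by the mappings $F(x,\cdot)$, $x\in N_X$. Condition (b1) holds if it is satisfied with $j=2$.

2) Theorem 2 characterizes solvability under perturbations of both $x$ and the right-hand side. A particular equation may have implicit functions in the presence of folds, as $|x|-|y|=0$ shows, cf. [Kru18, Example 2].

### 3.2 Conditions at the reference point

Following [Kru18], we call $\pi_Y\partial F$ *mildly upper semicontinuous at $\bar w$* iff for every $\varepsilon>0$ and all $w$ near $\bar w$, each element of $\pi_Y\partial F(w)$ has distance less than $\varepsilon$ from $\pi_Y\partial F(\bar w)$.

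**Corollary 2.** *In addition to the Standing Assumption, let $\pi_Y\partial F$ be mildly upper semicontinuous at $\bar w$. Suppose that every convex combination $M$ of three elements of $\pi_Y\partial F(\bar w)$ is invertible with $\|M^{-1}\|\le C_0$. Then (b3) holds, and the implicit function is Lipschitz and semismooth near $\bar x$.*

*Proof.* Shrink $N_W$ so that every element of $\pi_Y\partial F(N_W)$ has distance less than $1/(2C_0)$ from $\pi_Y\partial F(\bar w)$. By the Neumann series, every convex combination of three such elements has an inverse of norm at most $2C_0$. Proposition 3 with $j=2$ yields (b1), and Theorem 2(b) applies. □

The next result addresses the question raised in [Kru18, Section 4]. We write $\partial^{\mathrm{Cl}}$ for Clarke's generalized gradient.

**Corollary 3** (Superposition operators). *Let $X$ be a Banach space, let $\Omega\subset\mathbb R^n$ be measurable with $0<|\Omega|<\infty$, and let $1\le q<p\le\infty$. Let $H:W\to L^q(\Omega)$ and $G:W\to L^p(\Omega)^m$ be continuously Fréchet differentiable. Let $\psi:\mathbb R^m\to\mathbb R$ be Lipschitz, directionally differentiable, and semismooth at every point with respect to $\partial^{\mathrm{Cl}}\psi$. Define $F:W\to L^q(\Omega)$ and $\partial F$ by*
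$$F(w):=H(w)+\psi(G(w)),$$
$$\partial F(w):=\big\{H'(w)+d^TG'(w):\ d\in L^\infty(\Omega)^m,\ d(s)\in\partial^{\mathrm{Cl}}\psi(G(w)(s))\text{ a.e.}\big\}.$$
*Suppose that $F(\bar w)=0$ and that the elements of $\pi_Y\partial F(\bar w)$ are invertible with uniformly bounded inverses. Then there is a locally unique implicit function, and it is Lipschitz and semismooth near $\bar x$.*

*Proof.* We use Ulbrich's theorem, cf. [HPUU09, Theorem 2.13]. It states that for $\psi$ as above and $q<p$, the mapping $\psi\circ G:W\to L^q(\Omega)$ is semismooth with respect to the operators $d^TG'(w)$, provided $G$ is continuously differentiable into $L^q(\Omega)^m$ and locally Lipschitz into $L^p(\Omega)^m$. Hence $F$ is semismooth at every point. Moreover, $\partial F$ is locally bounded and has convex values. By Corollary 2 it remains to prove mild upper semicontinuity; cf. also [Kru18, Lemma 4].

Let $w_i\to\bar w$ and let $d_i$ be admissible in the definition of $\partial F(w_i)$. Let $\bar d_i(s)$ be the Euclidean projection of $d_i(s)$ onto $\partial^{\mathrm{Cl}}\psi(G(\bar w)(s))$, which depends measurably on $s$. Every subsequence has a further subsequence along which $G(w_i)\to G(\bar w)$ almost everywhere. Along it, $d_i-\bar d_i\to0$ almost everywhere, because $\partial^{\mathrm{Cl}}\psi$ is upper semicontinuous. By dominated convergence, $d_i-\bar d_i\to0$ in $L^r(\Omega)^m$, where $1/r=1/q-1/p>0$. Hölder's inequality and the continuity of $G'$ yield $d_i^TG'(w_i)-\bar d_i^TG'(\bar w)\to0$ in $\mathcal L(W,L^q(\Omega))$. Since $H'$ is continuous, the claim follows. □

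### 3.3 Examples

Both obstructions occur under the assumptions of Theorem 2.

**Example 1.** Let $\bar w=(0,0)$. On $\mathbb R\times\mathbb R$ consider $F(x,y):=|y|-x$, with $y$-differentials $\pm1$. There is no solution for $x<0$. On $\mathbb C\times\mathbb C$ consider $F(x,y):=y^2/|y|-x$, with $F(x,0):=-x$. Use the classical derivative for $y\neq0$ and $(-I,I)$ for $y=0$. The $y$-derivative has singular values $1$ and $2$ for $y\ne0$, and $F$ is semismooth at the points $(x,0)$ by homogeneity. Here (a1) holds, but there are two solutions for every $x\ne0$.

The next example explains why we assume semismoothness on a neighborhood, whereas [Kru18] needs it only at $\bar w$.

**Example 2.** Let $X=Y=Z=\ell^2$, let $T$ be the right shift, and set $F(x,y):=Ty-x$. Since $\|Ty\|=\|y\|$, there is an orthogonal operator $B(y)$ with $B(y)y=Ty$. For $\partial F(x,y):=\{(-I,B(y))\}$ the semismoothness remainder at $(0,0)$ vanishes identically. The differentials are bounded and uniformly invertible in $y$, and every $F(x,\cdot)$ is injective. Nevertheless, there is no solution for $x=\tau e_1$ with $\tau\ne0$. The choice $\partial F\equiv\{(-I,T)\}$ shows in addition that invertibility cannot be replaced by a uniform lower bound.

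Finally, the three-operator condition of Corollary 2 is strictly weaker than invertibility of the convex hull, even in finite dimensions.

**Example 3.** For $a\in\mathbb R^8$ let $M_a$ denote left multiplication by $a$ in the octonions, so that $|M_ay|=|a||y|$. Put
$$a(\theta):=(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta,\cos3\theta,\sin3\theta,0,0),\qquad\mathcal A:=\{M_{a(\theta)}:\theta\in\mathbb R\}.$$
For $0<|y|<1/2$ let $\theta(y):=\log\log(1/|y|)$ and $f(y):=M_{a(\theta(y))}y$, and let $f(0):=0$. Then $f'(y)=M_{a(\theta(y))}+o(1)$ as $y\to0$. Set $\partial f(y):=\{f'(y)\}$ for $y\ne0$ and $\partial f(0):=\mathcal A$. Then $f$ is semismooth at every point, and $\partial f$ is bounded and mildly upper semicontinuous at $0$.

Clarke's Jacobian of $f$ at $0$ is the convex hull of $\mathcal A$. It contains the zero matrix, because $a$ has mean zero. However, no convex combination $\sum_{i=1}^3\lambda_ia(\theta_i)$ vanishes. Otherwise every trigonometric polynomial $p$ of degree at most three would have mean value $\sum_i\lambda_ip(\theta_i)$, which is false for $p(\theta)=\prod_{i=1}^3(1-\cos(\theta-\theta_i))$. By compactness, Corollary 2 applies to $F(x,y):=f(y)-x$ at $(0,0)$.

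## 4 Conclusion

For mappings that are semismooth on a neighborhood, with bounded and uniformly invertible differentials, the local solvability theory in Banach spaces reduces to two model singularities. Folds obstruct stable existence, and folds and windings together obstruct stable uniqueness. We do not know whether the boundedness of the generalized derivative can be dropped from Theorem 1, or whether two operators suffice in place of three in Corollary 2.

## References

[Chu62] P.T. Church. Differentiable open maps. *Bull. Am. Math. Soc.*, 68(5), 1962.

[Cla76] F.H. Clarke. On the inverse function theorem. *Pac. J. Math.*, 64:97–102, 1976.

[Eke74] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

[FP87] M. Fabian and D. Preiss. A generalization of the interior mapping theorem of Clarke and Pourciau. *Commentat. Math. Univ. Carol.*, 28(2):311–324, 1987.

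[GO24] H. Gfrerer and J.V. Outrata. On the role of semismoothness in nonsmooth numerical analysis: Theory. arXiv:2405.14637, 2024.

[Gow04] M.S. Gowda. Inverse and implicit function theorems for H-differentiable and semismooth functions. *Optim. Methods Softw.*, 19(5):443–461, 2004.

[HPUU09] M. Hinze, R. Pinnau, M. Ulbrich, and S. Ulbrich. *Optimization with PDE constraints.* Berlin, Springer, 2009.

[JLM17] J.A. Jaramillo, S. Lajara, and Ó. Madiedo. Inversion of nonsmooth maps between Banach spaces. arXiv:1712.00565, 2017.

[Joh68] F. John. On quasi-isometric mappings. I. *Commun. Pure Appl. Math.*, 21:77–110, 1968.

[Kru18] F. Kruse. Semismooth implicit functions. *J. Convex Anal.*, 25, 2018. Statement numbers refer to the preprint of August 18, 2016.

[Lak26] S. Lakzian. A generalization of the inverse mapping theorem in infinite dimensions. arXiv:2604.10002, 2026.

[Pál97] Z. Páles. Inverse and implicit function theorems for nonsmooth maps in Banach spaces. *J. Math. Anal. Appl.*, 209(1):202–220, 1997.

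[PSS03] J.-S. Pang, D. Sun, and J. Sun. Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Math. Oper. Res.*, 28(1):39–63, 2003.
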